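\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{\it Example}
\DeclareMathOperator{\sech}{sech}

\title{Sharp limits on polynomial skewing of von Mises and wrapped Cauchy distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Key words}: Circular skewness; Extremal polynomials; Sine-skewed circular distributions; Unimodality

\begin{abstract}
Extended sine-skewed distributions gain asymmetry by raising the degree $2m+1$ of a monotone skewing polynomial. We determine how much circular skewness such a construction can give. For every wrapped Cauchy base, no monotone skewing function gives more skewness than the half distribution. The same holds for the von Mises base when the skewness is also maximized over the concentration; numerically, the limit is then about $2.828$. In both settings, the extended sine-skewed family misses the limit by asymptotically $K/(2m)$, where $K>0$ depends on the base, whereas the best monotone polynomial of the same degree misses it by $\pi^2K/(4m^2)$. If the polynomial must keep every wrapped Cauchy distribution unimodal, the sharp constant $\pi^2/4$ becomes $3.1958\ldots$. We construct identifiable families with explicit trigonometric moments that attain both bounds asymptotically.
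\end{abstract}

\section{Introduction}\label{Intro}
Circular data are often asymmetric, and a convenient way to model them is to multiply a symmetric density by a skewing function. Models of this type were developed by \citet{UJ09}, \citet{AP11} and \citet{LV17}, following \citet{Az85}. They need no new normalizing constant and are easy to simulate. When the skewing function is a polynomial in the sine, each trigonometric moment is also a finite linear combination of the moments of the base density.

The simplest such model has little skewness, and several authors have tried to increase it. With a von Mises base, the circular skewness of the sine-skewed distribution reaches $0.5875$ in absolute value, and the generalizations tabulated by \citet{BRAL22} reach $0.7878$. \citet{MSA24} introduced the extended sine-skewed (ESS) distributions of order $m$, whose skewing polynomial has degree $2m+1$, and obtained $0.9301$ for $m=1$ and $1.1644$ for $m=2$. These figures raise two questions: where does the sequence end, and can another polynomial of the same degree do substantially better?

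Earlier general results concern individual moments. \citet{UJ10} studied monotonicity properties of trigonometric moments under skewing, and \citet[Section 2.5]{LL26} gave common bounds for the sine moments of sine-skewed and arctan-skewed models. Such bounds do not locate the extreme skewness, which is a nonlinear function of two sine moments. We know of no earlier bound that is sharp in the degree.

To fix the setting, let $\mathcal G$ be the set of nondecreasing functions $G:[-1,1]\to[0,1]$ with $G(y)+G(-y)=1$. Following \citet{LV17}, but without requiring continuity, we consider the densities
\begin{equation}
f(\theta)=2f_0(\theta-\mu)\,G(\lambda\sin(\theta-\mu)),\qquad \mu\in[-\pi,\pi),\quad \lambda\in[-1,1]. \label{model}
\end{equation}
Throughout, the base $f_0$ is the von Mises (vM) or wrapped Cauchy (WC) density,
\[
\frac{\exp(\kappa\cos\theta)}{2\pi I_0(\kappa)}\quad(\kappa>0),\qquad
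\frac{1-\rho^2}{2\pi(1+\rho^2-2\rho\cos\theta)}\quad(0<\rho<1).
\]
If $\Theta$ has mean direction $\phi$ and mean resultant length $R$, its circular skewness \citep{MJ00} is
\[
s=\frac{E\{\sin(2(\Theta-\phi))\}}{(1-R)^{3/2}}.
\]

We find the largest value of $|s|$ in \eqref{model} for each WC base, for each sufficiently concentrated vM base, and for the vM family as a whole. In these cases, the ESS distributions approach this value at rate $m^{-1}$, while the best rate for monotone polynomials is $m^{-2}$. We obtain the sharp constant both with and without the requirement that the polynomial keep all WC distributions unimodal. Without it, the constant comes from a classical inequality of \citet{Fe16}. With it, a different extremal problem arises, which we solve exactly for even $m$.

Section \ref{Sec2} characterizes the polynomials that preserve unimodality and constructs two families of distributions. Section \ref{Sec3} states the bounds on the skewness, Section \ref{Sec4} illustrates their size, and Section \ref{Sec5} discusses their scope. All proofs are collected in Appendix \ref{appendix}.

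\section{Polynomially skewed circular distributions}\label{Sec2}
Let $\mathcal P_m$ be the set of polynomials in $\mathcal G$ of degree at most $2m+1$. For $G\in\mathcal P_m$, the derivative $g=G'$ is even and is nonnegative on $[-1,1]$. The ESS distribution uses the distribution function $G_m$ of the density $g_m(y)\propto(1-y^2)^m$. We write $\mathcal E_m=\{G_m(\lambda\,\cdot)\mid 0\le\lambda\le1\}$.

We call a smooth circular density unimodal if its derivative changes sign at most twice around the circle. Let $\mathcal U_m$ be the set of $G\in\mathcal P_m$ for which \eqref{model} with a WC base is unimodal for all $\rho$ and $\lambda$.

\begin{proposition}\label{prop_uni}
A polynomial $G\in\mathcal P_m$ belongs to $\mathcal U_m$ if and only if
\begin{equation}
g(\sin\theta)\cot\theta\ \text{ is nonincreasing on }(0,\pi/2). \label{U}
\end{equation}
\end{proposition}
Since $g_m$ is nonincreasing on $[0,1]$, we have $\mathcal E_m\subset\mathcal U_m\subset\mathcal P_m$. Thus, ESS distributions with a WC base are always unimodal. This was shown for $m=0$ by \citet{AP11} and left open for $m\ge1$ in Section 7 of \citet{MSA24}.

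We now define two probability densities on $[-1,1]$. The first is the Fej\'er--Korovkin kernel \citep{Fe16,Ko60}, written in the variable $y=\sin\theta$:
\begin{equation}
g_m^{\rm F}(\sin\theta)\propto\frac{\cos^2((m+2)\theta)}{(\sin^2\theta-\xi^2)^2},\qquad \xi=\sin\frac{\pi}{2m+4}. \label{gF}
\end{equation}
It is an even polynomial of degree $2m$. For $m\ge2$, it has a zero in $(0,1)$ and hence violates \eqref{U}.

For the second, let $m\ge2$ be even and put $n=m/2+2$. The polynomial $\Pi$ of degree $n$ defined by
\[
\Pi(\sin^2\theta)=n\cos(2(n-1)\theta)-(n-1)\cos(2n\theta)
\]
has zeros $t_0<0<t_1<\dots<t_{n-1}<1$, as shown in the appendix. For a polynomial $Q(t)$, let
\[
L(Q)=\int_0^{\pi/2}\frac{Q(\sin^2\theta)-Q(0)}{\sin^2\theta}\,d\theta .
\]
With $F(t)=\prod_{j=2}^{n-1}(t-t_j)^2$ and $\eta=-L(tF)/L(F)$, we set
\begin{equation}
g_m^{\rm U}(\pm\sin\theta)\propto\tan\theta\int_\theta^{\pi/2}\Bigl(1+\frac{\eta}{\sin^2u}\Bigr)F(\sin^2u)\,du\qquad(0<\theta<\pi/2). \label{gU}
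\end{equation}
For odd $m\ge3$, we put $g_m^{\rm U}=g_{m-1}^{\rm U}$. The distribution functions of the two densities are denoted by $G_m^{\rm F}$ and $G_m^{\rm U}$.

The skewness will turn out to be governed by the weighted second moment
\[
\tau(g)=\int_0^1y^2g(y)\sqrt{1-y^2}\,dy\Big/\int_0^1g(y)\sqrt{1-y^2}\,dy .
\]
\begin{proposition}\label{prop_ext}
Let $g\not\equiv0$ be an even polynomial of degree at most $2m$ that is nonnegative on $[-1,1]$.
\begin{itemize}
\item[(i)] We have $\tau(g)\ge\sin^2(\pi/(2m+6))$.
\item[(ii)] If $m\ge2$ is even and $g$ satisfies \eqref{U}, then $\tau(g)\ge\tau_m:=(t_0+t_1)/2$. The function $g_m^{\rm U}$ is such a polynomial and gives equality. Moreover,
\[
\tau_m=\frac{c_{\rm U}}{m^2}+O(m^{-3}),\qquad c_{\rm U}=\frac{x_1^2-x_0^2}{2}=3.1958\ldots,
\]
where $x_0>0$ solves $x\tanh x=1$ and $x_1\in(\pi/2,\pi)$ solves $x\tan x=-1$.
\end{itemize}
\end{proposition}
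Part (i) is a form of Fej\'er's inequality. The use of quadrature for such problems is also classical; see \citet[Chapter 7]{Sz75}. For part (ii), we use a quadrature formula with one negative node and one negative weight.

Both families have explicit trigonometric moments, because the skewing functions are polynomials. They are simulated by the usual method: draw $\Theta_0$ from $f_0$, and return $\mu+\Theta_0$ with probability $G(\lambda\sin\Theta_0)$ and $\mu-\Theta_0$ otherwise. The identifiability established for $G_m$ by \citet{MSA24} is also retained.

\begin{proposition}\label{prop_id}
For each fixed nonconstant $G\in\mathcal P_m$, the three-parameter families \eqref{model} with vM and WC bases are identifiable.
\end{proposition}

\section{Bounds on the skewness}\label{Sec3}
Let $s(G)$ be the skewness of \eqref{model} with $\mu=0$ and $\lambda=1$, and write $s(\mathcal C)=\sup_{G\in\mathcal C}|s(G)|$ for $\mathcal C\subset\mathcal G$. Fixing $\mu$ and $\lambda$ loses nothing: $|s|$ is invariant under rotation and reflection, and each of our classes is closed under $G\mapsto G(|\lambda|\,\cdot)$.

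\subsection{The largest skewness}
Write $\alpha_j=E\{\cos(j\Theta)\}$ and $\beta_j=E\{\sin(j\Theta)\}$. The quantities $a=\alpha_1$ and $r_0=\alpha_2/\alpha_1$ depend only on the base. Put $b=\beta_1$ and, when $b>0$, $r=\beta_2/(2b)$. Then $R^2=a^2+b^2$, $\tan\phi=b/a$, and
\begin{equation}
s=-B/V^{3/2},\qquad B=2b(r_0\cos^2\phi-r\cos2\phi),\qquad V=1-R. \label{sB}
\end{equation}
The function $G^*(y)=(1+\operatorname{sgn}y)/2$ gives the half distribution, with density $2f_0$ on $(0,\pi)$. We mark its characteristics by an asterisk and put $s^*=|s(G^*)|$. With $Z=2\operatorname{artanh}\rho$, this value is obtained from \eqref{sB} and
\[
\begin{array}{lcccc}
 & a & r_0 & b^* & r^*\\ \hline
\text{vM} & I_1(\kappa)/I_0(\kappa) & I_2(\kappa)/I_1(\kappa) & 2\sinh\kappa/(\pi\kappa I_0(\kappa)) & \coth\kappa-1/\kappa\\
\text{WC} & \rho & \rho & 2Z/(\pi\sinh Z) & \coth Z-1/Z
\end{array}
\]

\begin{theorem}\label{thm_max}
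For every WC base, $s(\mathcal G)=s^*$. For every vM base, $s(\mathcal G)\le\max\{s^*,5/2\}$.
\end{theorem}

\subsection{Sharp bounds in the order}
For a fixed base, we assume the following condition.
\begin{itemize}
\item[A1] The base is WC with any $\rho\in(0,1)$, or vM with $s^*(\kappa)>5/2$.
\end{itemize}
Condition A1 holds for all sufficiently large $\kappa$, because Lemma \ref{lem_lim} gives
\[
\lim_{\kappa\to\infty}s^*(\kappa)=s_\infty:=\frac{4(4-\pi)}{(\pi-2)^{3/2}}=2.8150\ldots .
\]
Numerical evaluation of $s^*$ indicates that it holds for $\kappa\ge2.4$. Define
\begin{equation}
D(\chi)=r-\chi\cos2\phi+B\Bigl(\frac{\cos2\phi}{2b}+\frac{3\sin\phi}{4V}\Bigr), \label{D1}
\end{equation}
let $D^*$ be this function for the half distribution, and put
\[
K=\frac{2\{f_0(0)+f_0(\pi)\}}{(V^*)^{3/2}}\,D^*\!\left(\frac{f_0(0)-f_0(\pi)}{f_0(0)+f_0(\pi)}\right).
\]

\begin{theorem}\label{thm_rate}
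Under condition A1, we have $K>0$ and, as $m\to\infty$,
\begin{align}
s^*-s(\mathcal E_m)&=\frac{K}{2m}+O(m^{-2}), \label{rateE}\\
s^*-s(\mathcal P_m)&=\frac{\pi^2K}{4m^2}+O(m^{-3}), \label{rateP}\\
s^*-s(\mathcal U_m)&=\frac{c_{\rm U}K}{m^2}+O(m^{-3}). \label{rateU}
\end{align}
Expansions \eqref{rateP} and \eqref{rateU} also hold for $s^*-|s(G_m^{\rm F})|$ and $s^*-|s(G_m^{\rm U})|$, respectively.
\end{theorem}
Thus, the skewness of the ESS family of order $m$ can be obtained at an order proportional to $\sqrt m$, and no further reduction is possible. Preserving unimodality multiplies the smallest shortfall by $4c_{\rm U}/\pi^2=1.295\ldots$ in the limit.

The ranges in Table 1 of \citet{MSA24} are taken over all $\kappa$. For these ranges, condition A1 is not needed.

\begin{theorem}\label{thm_range}
For the vM family, $s^*(\kappa)$ attains its maximum $\bar s$ on $(0,\infty)$, and $\sup_\kappa s(\mathcal G)=\bar s>s_\infty$. Let $\bar K>0$ be the smallest value of $K(\kappa)$ among the maximizers. Then, as $m\to\infty$,
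\[
\bar s-\sup_\kappa s(\mathcal E_m)\sim\frac{\bar K}{2m},\quad
\bar s-\sup_\kappa s(\mathcal P_m)\sim\frac{\pi^2\bar K}{4m^2},\quad
\bar s-\sup_\kappa s(\mathcal U_m)\sim\frac{c_{\rm U}\bar K}{m^2}.
\]
The last two relations are attained by $G_m^{\rm F}$ and $G_m^{\rm U}$.
\end{theorem}

\subsection{Concentrated distributions}
The next result shows that the difference also matters when only moderate skewness is wanted. To keep the skewness away from zero as $\kappa\to\infty$, the ESS family needs an order at least proportional to $\kappa$. For general monotone polynomials, the threshold is $\sqrt\kappa$.

\begin{proposition}\label{prop_conc}
There is an absolute constant $C$ such that, for every vM base with $\kappa\ge1$ and every $m\ge0$,
\[
s(\mathcal E_m)\le C\Bigl(\frac{m+1}{\kappa}\Bigr)^{3/2},\qquad
s(\mathcal P_m)\le C\Bigl(\frac{(m+1)^2}{\kappa}\Bigr)^{3/2}.
\]
Conversely, let $\kappa\to\infty$. Then $|s(G_m)|\to s_\infty$ if $m/\kappa\to\infty$, while $|s(G_m^{\rm F})|$ and $|s(G_m^{\rm U})|$ tend to $s_\infty$ if $m/\sqrt\kappa\to\infty$.
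\end{proposition}

\section{Numerical examples}\label{Sec4}
\begin{example}
For $m=0,1$, we have $G_m^{\rm F}=G_m$. For $m=2$, with rounded coefficients,
\[
g_2^{\rm U}(y)\propto1-2.351y^2+1.426y^4,\qquad g_2^{\rm F}(y)\propto(0.8536-y^2)^2 .
\]
For the vM base with $\kappa=2$, the values of $|s|$ for $G_2$, $G_2^{\rm U}$ and $G_2^{\rm F}$ are approximately $1.164$, $1.205$ and $1.264$. Both new families therefore exceed the whole range of the ESS family of order $2$.
\end{example}

\begin{example}\label{ex2}
For $\kappa=6$, the values $I_0(6)\approx67.234407$ and $I_1(6)\approx61.341937$ give $B^*\approx0.0174961$ and $V^*\approx0.0337026$, so that $2.827<s^*(6)<2.828$. Evaluation at other concentrations indicates that the maximum is near this point, with $\bar s\approx2.828$. Here $K\approx62$. According to the leading terms in Theorem \ref{thm_rate}, a shortfall of one percent requires $m\approx1100$ for $G_m$, $m\approx84$ for $G_m^{\rm U}$, and $m\approx73$ for $G_m^{\rm F}$.
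\end{example}

\section{Discussion}\label{Sec5}
In the settings of Theorems \ref{thm_rate} and \ref{thm_range}, the ESS distributions approach the full range of skewness that monotone skewing allows. What can be improved is the degree needed to approach it, and hence the number of terms in each moment formula.

Our results have three limitations. First, for a fixed vM base with $s^*(\kappa)\le5/2$, we have bounded the skewness but have not identified its maximizer. Second, the new polynomials are only shown to maximize the skewness asymptotically, and a larger range of skewness need not give a better fit to a particular dataset. Third, the bounds concern the construction \eqref{model}. They do not apply to nonmonotone skewing functions or to transformations of scale such as those of \citet{JP12}.

\appendix
\section{Proofs}\label{appendix}

\subsection{Proof of Proposition \ref{prop_uni}}
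The case $g\equiv0$ is trivial, so we exclude it. Define the polynomial $q$ by $q(y^2)=g(y)-y(1-y^2)g'(y)$. Since
\begin{equation}
\frac{d}{d\theta}\{g(\sin\theta)\cot\theta\}=-\frac{q(\sin^2\theta)}{\sin^2\theta}, \label{gq}
\end{equation}
condition \eqref{U} means that $q\ge0$ on $[0,1]$. For $0<\lambda<1$, the corresponding polynomial for $G(\lambda\,\cdot)$ is
\[
\lambda\{(1-w)g(\lambda y)+w\,q(\lambda^2y^2)\},\qquad w=\frac{1-y^2}{1-\lambda^2y^2}\in[0,1].
\]
Hence, $G(\lambda\,\cdot)$ inherits \eqref{U}, and it suffices to consider $\lambda=1$ and $\mu=0$.

Put $\gamma=2\rho/(1+\rho^2)$, which ranges over $(0,1)$. With $G$ and $g$ evaluated at $\sin\theta$, the derivative $f'$ has the sign of
\[
g\cos\theta\,(1-\gamma\cos\theta)-\gamma G\sin\theta .
\]
This is negative in the second quadrant and positive in the fourth. Where $g\cos\theta\ne0$, it equals $\gamma g\cos\theta\,(1/\gamma-\Phi)$, with
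\[
\Phi=\cos\theta+\frac Gg\tan\theta,\qquad \Phi'=\frac{G\,q(\sin^2\theta)}{g^2\cos^2\theta}.
\]
Suppose that \eqref{U} holds. Then $g>0$ on $(0,1)$, since otherwise it would vanish on an interval. Thus, $\Phi$ is nondecreasing in the first and third quadrants. The sign of $f'$ can only change from $+$ to $-$ in the former and from $-$ to $+$ in the latter, so $f$ is unimodal.

Conversely, suppose that $f$ is unimodal for all $\gamma$. In the first quadrant, put $\Phi=\infty$ at the zeros of $g$, where $f'<0$. There are no $\theta<\theta'$ in this quadrant with $\Phi(\theta)>1/\gamma>\Phi(\theta')$, as they would give four sign changes. Hence, $\max\{\Phi,1\}$ is nondecreasing. For small $\theta>0$, we have $\Phi\ge\cos\theta+\tan\theta/(2\max g)>1$. Therefore, $\Phi$ itself is nondecreasing, and $q\ge0$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop_ext}}
We write $t=\sin^2\theta$. The midpoint rule on $[0,\pi]$, with nodes $(2j-1)\pi/(2N)$ for $j=1,\dots,N$, is exact for polynomials in $t$ of degree less than $N$. Take $N=m+3$ and apply it to $\{t-\sin^2(\pi/(2N))\}(1-t)g(\sin\theta)$. This function is nonnegative at every node, which gives (i).

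For (ii), note that $N=2n-1$ and
\begin{equation}
\Pi(\sin^2\theta)=\cos(N\theta)\cos\theta+N\sin(N\theta)\sin\theta . \label{Pi}
\end{equation}
The signs at $\theta=j\pi/N$ $(j=0,\dots,n-1)$ alternate, so $\Pi$ has $n-1$ zeros in $(0,1)$. Also, $\Pi(0)=1$, and \eqref{Pi} is negative for large imaginary $\theta$. The remaining zero $t_0$ is therefore negative.

Regarding $\cos(2j\theta)$ as a polynomial in $t$, we have
\[
L(\cos(2j\theta))=-2\int_0^{\pi/2}\frac{\sin^2(j\theta)}{\sin^2\theta}\,d\theta=-\pi j,
\]
so $L(\Pi)=0$. By orthogonality of the cosines, $L(t^j\Pi)=\int_0^{\pi/2}t^{j-1}\Pi\,d\theta=0$ for $1\le j\le n-1$. Division by $\Pi$ now gives
\begin{equation}
L(Q)=\sum_{j=0}^{n-1}A_jQ(t_j)\qquad(\deg Q\le2n-1), \label{quad}
\end{equation}
where $A_j=L(\ell_j)$ and the $\ell_j$ are the Lagrange polynomials of the nodes. Taking $Q=t\ell_j^2$ shows that $A_jt_j>0$. Thus, $A_0<0$ and $A_j>0$ for $j\ge1$.

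Integrating \eqref{gq}, we obtain
\[
L(q)=\lim_{\theta\downarrow0}\{g(\sin\theta)-g(0)\}\cot\theta=0 .
\]
Integration by parts gives $L(t^{j+1}q)=(2j+2)\int_0^1y^{2j}g(y)\sqrt{1-y^2}\,dy$, so that $2\tau(g)=L(t^2q)/L(tq)$. Since $\deg q\le m+1=2n-3$, formula \eqref{quad} applies to $(t-t_0)(t-t_1)q$ and yields
\begin{equation}
L(t^2q)-(t_0+t_1)L(tq)=\sum_{j\ge2}A_j(t_j-t_0)(t_j-t_1)q(t_j)\ge0. \label{dual}
\end{equation}
This is the lower bound.

Next, we verify that it is attained. From $L(1)=0$, we have $A_0<-A_1$. Since $F(t_0)>F(t_1)>0$, it follows that $L(F)=A_0F(t_0)+A_1F(t_1)<0$. As $L(tF)>0$, we get $\eta>0$. Hence, $q=(t+\eta)F$ is nonnegative on $[0,1]$, has degree $m+1$, and satisfies $L(q)=0$.

By \eqref{gq}, the linear map $g\mapsto q$ is injective. By counting dimensions, it maps the even polynomials of degree at most $2m$ onto $\{q\mid\deg q\le m+1,\ L(q)=0\}$. The preimage of $(t+\eta)F$ is given by \eqref{gU}. It is nonnegative, satisfies \eqref{U}, and gives equality in \eqref{dual}.

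Finally, \eqref{Pi} shows that $\Pi(\sin^2(x/N))=\cos x+x\sin x+O(N^{-2})$ uniformly on compact subsets of $\mathbb C$. The limit has simple zeros at $x_1$ and $ix_0$. Now $t_1$ comes from the only zero of \eqref{Pi} in $(0,\pi/N)$, and $t_0$ is the only negative zero of $\Pi$. Therefore, $t_1=x_1^2/N^2+O(N^{-4})$ and $t_0=-x_0^2/N^2+O(N^{-4})$. \hfill$\square$

\medskip
We also need the unweighted moments of the two densities.
\begin{lemma}\label{lem_mom}
If $Y$ has density $g_m^{\rm F}$, then $E(Y^2)\le\pi^2/(2m+4)^2$. If $Y$ has density $g_m^{\rm U}$, then $E(Y^2)\le c_{\rm U}m^{-2}+O(m^{-3})$. In both cases, $E(Y^4)=O(m^{-3})$.
\end{lemma}
{\sc Proof}. The midpoint rule with $m+2$ nodes gives $\int_0^{\pi/2}(t-\xi^2)g_m^{\rm F}(\sin\theta)\,d\theta=0$. Inserting the decreasing factor $\cos\theta$ makes the integral nonpositive, so $E(Y^2)\le\xi^2$. The right-hand side of \eqref{gF} is at least $1/(2\xi^4)$ for $0\le y\le\xi/2$. Hence, $E\{(Y^2-\xi^2)^2\}\le4\xi^3$, which bounds the fourth moment.

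For $g_m^{\rm U}$, we may take $m$ even. Put $X=\sqrt{1-Y^2}$. The polynomial $(1-y^2)g_m^{\rm U}$ satisfies \eqref{U}, so Proposition \ref{prop_ext} gives $E(Y^2X^3)\ge\tau_{m+2}E(X^3)$. Using $E(Y^2X)=\tau_mE(X)$, we obtain
\[
E(Y^4X)\le(\tau_m-\tau_{m+2}+\tau_m\tau_{m+2})E(X)=O(m^{-3}).
\]
By \eqref{U}, the density of $X$ is nondecreasing on $[0,1]$. Chebyshev's integral inequality for the measure $(1-x^2)^2dx$, whose normalized mean is $5/16$, gives $E(Y^4X)\ge(5/16)E(Y^4)$. Lastly, $1-X\le Y^2$ implies $E(Y^2)\le\tau_m+E(Y^4)$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop_id}}
If two densities with vM bases agree, then $\exp\{\kappa_1\cos(\theta-\mu_1)-\kappa_2\cos(\theta-\mu_2)\}$ is a rational function of $\zeta=e^{i\theta}$. It has an essential singularity at $\zeta=0$ unless the exponent vanishes identically. Hence, $\kappa$ and $\mu$ are determined.

With a WC base, the density is rational in $\zeta$. At $\zeta=\rho e^{i\mu}$, the argument of $G$ is purely imaginary, so $G$ has real part $1/2$. This point is therefore a pole, and it is the only one in $0<|\zeta|<1$. Hence, $\rho$ and $\mu$ are determined. In both cases, the strict monotonicity of $G$ then determines $\lambda$. \hfill$\square$

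\subsection{Proof of Theorem \ref{thm_max}}
Write $f_0(\theta)=h(\cos\theta)$ and $\omega(x)=2G(\sqrt{1-x^2})-1$. Up to a null set, $\omega$ is an arbitrary nonincreasing function from $[0,1]$ to $[0,1]$. With $p=\beta_2/2$, the substitution $x=\cos\theta$ gives
\begin{equation}
b=\int_0^1\omega k\,dx,\qquad p=\int_0^1\omega\chi k\,dx, \label{bp}
\end{equation}
where $k(x)=2\{h(x)+h(-x)\}$ and $\chi(x)=2x\{h(x)-h(-x)\}/k(x)$. Explicitly, with $\gamma=\tanh Z=2\rho/(1+\rho^2)$,
\begin{align*}
\text{vM:}\quad&k(x)=\frac{2\cosh(\kappa x)}{\pi I_0(\kappa)},&&\chi(x)=x\tanh(\kappa x),\\
\text{WC:}\quad&k(x)=\frac{2\sech Z}{\pi(1-\gamma^2x^2)},&&\chi(x)=\gamma x^2 .
\end{align*}
In both cases, $\chi$ is increasing with values in $[0,1)$.

The set $\mathcal K$ of points $P=(b,p)$ is convex, and it is compact by Helly's selection theorem. For a given $b$, the value of $p$ is smallest for an indicator $\omega=1_{[0,t]}$ and largest for a constant $\omega$, because any other $\omega$ with the same $b$ crosses each of these once. In particular, $r\le r^*$. We call the point given by $1_{[0,t]}$ the step point $t$. The step point $1$ is the point $P^*$ of the half distribution. By \eqref{bp}, $P^*-P$ is a nonnegative multiple of $(1,\chi)$ for some $\chi\in[0,\chi(1)]$.

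Put $S=-s$, $c=\cos\phi$ and $\sigma=\sin\phi$. We have $B=\alpha_2\sin2\phi-2p\cos2\phi$, $d\phi/db=c/R$ and $dV/db=-\sigma$. Hence, the derivative of $S$ in the direction $(1,\chi)$ is $2V^{-3/2}D(\chi)$, where
\begin{align}
D(\chi)&=\frac cRE\{\cos(2(\Theta-\phi))\}-\chi\cos2\phi+\frac{3B\sigma}{4V} \label{D2}\\
&=(r_0c^2-\chi)\cos2\phi+4r\sigma^2c^2+\frac{3B\sigma}{4V}. \label{D3}
\end{align}
By \eqref{sB}, this agrees with \eqref{D1}. Theorem \ref{thm_max} follows from the next lemma.

\begin{lemma}\label{lem_max}
Suppose that the base is WC, or vM with $s(\mathcal G)>5/2$. Then $P^*$ is the only maximizer of $|S|$ on $\mathcal K$, $S(P^*)>0$, and $D^*>0$ on $[0,\chi(1)]$.
\end{lemma}
{\sc Proof}. Let $P$ be a maximizer. We shall show that $B>0$ at $P$. If in addition $\cos2\phi>0$, then $S$ decreases in $p$, so $P$ is a step point $t$. It then suffices to prove one of the following statements at $P$.
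\begin{itemize}
\item[(a)] $D(\chi)>0$ for all $\chi\in[0,1]$.
\item[(b)] $\cos2\phi>0$ and $D(\chi(t))>0$.
\end{itemize}
Indeed, unless $P=P^*$, we could increase $S$ by moving towards $P^*$ under (a), or by increasing $t$ under (b). The assertion on $D^*$ also follows, since $D$ decreases in $\chi$ under (b).

\medskip\noindent{\bf The WC base.}
Here $r\le r^*<\coth Z-1/\sinh Z=\rho$. By \eqref{sB}, $B>0$ whenever $b>0$, and hence at $P$. The sine-skewed distribution has $r=\rho/2$, so $r^*\ge\rho/2$.

If $\cos2\phi=0$, then (a) is clear from \eqref{D3}. If $\cos2\phi<0$, then $S$ increases in $p$, so $r=r^*$. In this case, $D(\chi)>c^2(\rho\cos2\phi+2\rho\sigma^2)=\rho c^2$, and (a) holds again.

Now let $\cos2\phi>0$, and write $\chi=\chi(t)$ and $D=D(\chi)$. Since $r$ is the mean of $\gamma x^2$ on $[0,t]$ under the increasing weight $k$, we have $\chi\le3r$. If $\chi\le\rho$, then \eqref{D3} gives
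\[
D>-\chi\sigma^2\cos2\phi+4r\sigma^2c^2\ge0 .
\]
We may therefore assume that $\chi>\rho$, so that $j:=r/\rho\in(1/3,1)$. We insert in \eqref{D3} the inequalities
\[
c^2\ge1-\tan^2\phi,\quad \frac{\sigma^2c^2}{\cos2\phi}\ge\tan^2\phi,\quad \frac B{\cos2\phi}\ge2b(\rho-r),\quad
\frac\sigma V=\frac{b(1+R)}{R(1-R^2)}\ge\frac{2b}{1-\rho^2},
\]
and obtain
\[
\frac{D}{\rho\cos2\phi}\ge1-\frac\chi\rho+(4j-1)\frac{b^2}{\rho^2}+\frac{3(1-j)b^2}{1-\rho^2}.
\]
Put $z=\operatorname{artanh}(\gamma t)\le Z$ and $\delta=1/(\cosh Z-1)=(1-\rho^2)/(2\rho^2)$. From \eqref{bp},
\[
\frac b\rho=\frac{2\delta z}\pi,\qquad\frac\chi\rho=(1+\delta)\tanh^2z,\qquad j=(1+\delta)\Bigl(1-\frac{\tanh z}z\Bigr).
\]
Hence, by the inequality of arithmetic and geometric means,
\begin{align*}
\frac{D}{\delta\rho\cos2\phi}&\ge\frac{\sech^2z}\delta+\frac{4(4j-1)\delta z^2}{\pi^2}+\frac{6(1-j)z^2}{\pi^2}-\tanh^2z\\
&\ge H(j):=\frac{4z\sqrt{4j-1}}{\pi\cosh z}+\frac{6(1-j)z^2}{\pi^2}-\tanh^2z .
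\end{align*}
Since $\delta\le1/(\cosh z-1)$, we have $1-j\ge\psi(z)/z$, where $\psi(z)=(\sinh z-z)/(\cosh z-1)$. Differentiation shows that $\psi$ increases, and comparison of Taylor coefficients shows that $\psi(z)/z$ decreases. Also, $\psi(5/2)>0.69$. For $z\ge5/2$, the second term of $H(j)$ thus exceeds $1$, so $H(j)>0$.

For $z\le5/2$, we get $j<3/4$. As $H$ is concave, it remains to check $j=1/3$ and $j=3/4$. The elementary inequality $\coth^2z\ge z^{-2}+2/3$ gives $\tanh^2z\le0.62z$. Therefore,
\[
\frac{H(1/3)}z\ge0.73\sech z+0.4z-0.62,\qquad \frac{H(3/4)}z\ge1.8\sech z+0.15z-0.62 .
\]
Since $\sech z\ge1-z/2$, the first bound is positive for all $z$, and the second is positive on $[0,1]$. On $[1,5/2]$, we have $\sech z>0.163$ and $\tanh z>0.76$, so the second bound decreases there, and its value at $5/2$ exceeds $0.04$. This proves (b).

\medskip\noindent{\bf The vM base.}
We first establish that
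\begin{equation}
\frac a\kappa\le1-a^2,\qquad r^*-r_0\le\frac1{2\kappa},\qquad r^*\ge\frac{2a}3 . \label{bessel}
\end{equation}
The functions $a$, $r^*$ and $r_0$ of $\kappa$ are the ratios $u=I_{\nu+1}/I_\nu$ with $\nu=0$, $1/2$ and $1$. They satisfy $u'=1-u^2-(2\nu+1)u/\kappa$. The first inequality holds because $a'$ is the variance of $\cos\Theta$ under $f_0$. The functions $1/(2\kappa)-r^*+r_0$ and $3r^*-2a=7\kappa^3/120+O(\kappa^5)$ are positive for small $\kappa$. At a zero, their derivatives would be $3/(4\kappa^2)>0$ and $\alpha_2+2a^2/3>0$, respectively. Neither function can therefore have a first zero, which proves \eqref{bessel}.

Next, $|B|\le E|e^{i(\Theta-\phi)}-R|^2=1-R^2$. Thus, $|S|>5/2$ implies $(1+R)/\sqrt{1-R}>5/2$, and so $R>0.59$ at $P$. If $B<0$, then $\cos2\phi>0$, and \eqref{sB} and \eqref{bessel} give
\[
-B\le\frac{2b}{R^2}\{(r^*-r_0)a^2-r^*b^2\}\le\frac{ab}{R^2}\Bigl(1-R^2-\frac{b^2}3\Bigr)\le\frac{2(1-R^2)^{3/2}}{3R}.
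\]
Then $|S|\le2(1+R)^{3/2}/(3R)<2.3$, a contradiction. Hence, $S>5/2$. We distinguish two cases.

\smallskip\noindent{\bf Case 1:} $\sigma^2\ge V$, that is, $c^2\le R$. By Jensen's inequality, $E\{\cos(2(\Theta-\phi))\}\ge2R^2-1$. From \eqref{D2},
\[
D(\chi)>c-cV(2+1/R)-\chi\cos2\phi+\tfrac{15}8\sigma\sqrt V .
\]
If $\cos2\phi\ge0$, we use $c(2+1/R)\le\sqrt R\,(2+1/R)\le3$ and
\[
c-\cos2\phi=\sigma^2(1+2c)/(1+c)\ge4\sigma^2/3
\]
to get $D(\chi)>(4/3-3+15/8)V>0$. If $\cos2\phi<0$, then $\sigma>c$, and $D(\chi)>c(1-4V+\tfrac{15}8\sqrt V)>0$ because $V<0.41$. Thus, (a) holds.

\smallskip\noindent{\bf Case 2:} $\sigma^2<V$. Then $\cos2\phi>0$, and $P$ is a step point $t$ with $r=t\coth(\kappa t)-1/\kappa\ge\chi(t)-1/\kappa$. Suppose that $D(\chi(t))\le0$. By \eqref{D1},
\[
B\Bigl(\frac{\cos2\phi}{2b}+\frac{3\sigma}{4V}\Bigr)\le(\chi(t)-r)\cos2\phi\le\frac{\cos2\phi}\kappa .
\]
Multiplying by $a/\cos2\phi$ and using $\cos2\phi\le c^2$ and \eqref{bessel}, we get
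\[
B\Bigl(\frac{1}{2\tan\phi}+\frac{3R\tan\phi}{4V}\Bigr)\le1-a^2\le V(1+R)+R^2\tan^2\phi .
\]
Put $w=\sqrt{R/V}\tan\phi$, which is less than $1$ in this case. Since $(1+R)/\sqrt R<2.08$,
\[
S\le\frac{4w(1+R+Rw^2)}{\sqrt R\,(2+3w^2)}\le\frac{4w(2.08+w^2)}{2+3w^2}.
\]
The last expression increases on $[0,1]$, as its derivative has the sign of $4.16-0.24w^2+3w^4$. Hence, $S\le2.464$. This contradiction proves (b). \hfill$\square$

\subsection{Proof of Theorem \ref{thm_rate}}
Below, $c_1$ and $C$ denote positive constants that depend only on the base. By \eqref{bp}, the linear part of $S(P^*)-S(P)$ is
\[
J(G)=\frac2{(V^*)^{3/2}}\int_0^1\{1-\omega(x)\}\,k(x)\,D^*(\chi(x))\,dx .
\]
Lemma \ref{lem_max} shows that $K>0$ and that $J$ is comparable to $\|P^*-P\|$ on $\mathcal K$. We use Taylor's formula near $P^*$, and compactness and the uniqueness of the maximizer away from it. For all $G\in\mathcal G$, this gives
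\[
s^*-|s(G)|\ge c_1J(G),\qquad \bigl|s^*-|s(G)|-J(G)\bigr|\le CJ(G)^2 .
\]
Consequently, for any class $\mathcal C$ with $J_{\mathcal C}:=\inf_{\mathcal C}J$,
\begin{equation}
s^*-s(\mathcal C)=J_{\mathcal C}+O(J_{\mathcal C}^2). \label{reduce}
\end{equation}

The functional $J$ decreases when $\omega$ increases. Its minimum over $\mathcal E_m$ is therefore attained at $G_m$. In $\mathcal P_m$ and $\mathcal U_m$, we may assume that $g$ is a probability density, because rescaling $g$ preserves \eqref{U}. If $Y$ has this density, then $1-\omega(x)=\Pr(\sqrt{1-Y^2}<x)$. Hence,
\[
J(G)=E\{\Psi(Y)\},\qquad\Psi(y)=\frac2{(V^*)^{3/2}}\int_{\sqrt{1-y^2}}^1k(x)D^*(\chi(x))\,dx .
\]
The integrand is smooth and positive, so that
\begin{equation}
\Psi(y)\ge c_1y^2,\qquad|\Psi(y)-Ky^2|\le Cy^4\qquad(|y|\le1). \label{Psi}
\end{equation}
Under $g_m$, we have $E(Y^2)=1/(2m+3)$ and $E(Y^4)=O(m^{-2})$, which proves \eqref{rateE}. Lemma \ref{lem_mom} and \eqref{Psi} show that the shortfalls of $G_m^{\rm F}$ and $G_m^{\rm U}$ are at most the right-hand sides of \eqref{rateP} and \eqref{rateU}.

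It remains to prove the lower bounds. For every sufficiently large fixed integer $l$,
\[
\Psi(y)\ge Ky^2(1-y^2)^{l+1/2}\qquad(|y|\le1).
\]
This follows from the second inequality of \eqref{Psi} near zero and from the first elsewhere. The polynomial $\tilde g=(1-y^2)^lg$ has degree at most $2(m+l)$, and it satisfies \eqref{U} whenever $g$ does. By the definition of $\tau$ and Bernoulli's inequality,
\[
J(G)\ge K\tau(\tilde g)E\{(1-Y^2)^{l+1/2}\}\ge K\tau(\tilde g)\{1-(l+1)J(G)/c_1\}.
\]
Therefore, $J(G)\ge K\tau(\tilde g)/\{1+C\tau(\tilde g)\}$, which is increasing in $\tau(\tilde g)$. We replace $l$ by $l+1$ if necessary to make $m+l$ even, and apply Proposition \ref{prop_ext} to $\tilde g$. This gives
\[
J_{\mathcal P_m}\ge\frac{\pi^2K}{4m^2}-O(m^{-3}),\qquad J_{\mathcal U_m}\ge\frac{c_{\rm U}K}{m^2}-O(m^{-3}).
\]
Together with \eqref{reduce}, these bounds prove the theorem.

All functions and derivatives used here are jointly continuous in $\kappa$ and their arguments. Moreover, the pairs $(\kappa,P)$ form a compact set when $\kappa$ does. The estimates are thus uniform over compact sets of $\kappa$ on which condition A1 holds. \hfill$\square$

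\subsection{Proof of Theorem \ref{thm_range}}
We use the familiar half-normal limit of skew-symmetric distributions \citep{Az85} in the following form.
\begin{lemma}\label{lem_lim}
Let the base be vM with $\kappa\to\infty$, and let $G\in\mathcal G$ depend on $\kappa$ in such a way that $G(z/\sqrt\kappa)\to1$ for every $z>0$. Then $|s(G)|\to s_\infty$ and $\kappa V\to(1-2/\pi)/2$.
\end{lemma}
{\sc Proof}. The density of $\sqrt\kappa\,\Theta$ converges almost everywhere to that of a standard half-normal variable $T$. It is bounded by a constant multiple of $\exp(-2z^2/\pi^2)$, so all moments converge and $\sqrt\kappa\,\phi\to E(T)$. Since $E\{\sin(\Theta-\phi)\}=0$, we have
\[
B=2E[\sin(\Theta-\phi)\{1-\cos(\Theta-\phi)\}],\qquad V=E\{1-\cos(\Theta-\phi)\}.
\]
Hence, $\kappa^{3/2}B\to E\{(T-E(T))^3\}=\sqrt{2/\pi}\,(4/\pi-1)$ and $\kappa V\to\operatorname{Var}(T)/2$. \hfill$\square$

\medskip
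The function $s^*(\kappa)$ is continuous. It tends to $0$ as $\kappa\to0$ by \eqref{sB}, and to $s_\infty<2.82$ as $\kappa\to\infty$. The evaluation at $\kappa=6$ in Example \ref{ex2} gives $s^*(6)>2.827$. Hence, $I=\{\kappa\mid s^*(\kappa)\ge2.82\}$ is compact, and the maximum $\bar s>2.827$ is attained in $I$.

By Theorem \ref{thm_max}, $s(\mathcal G)=s^*$ on $I$ and $s(\mathcal G)\le2.82$ outside $I$. For large $m$, only $\kappa\in I$ therefore matters. On $I$, Theorem \ref{thm_rate} gives
\[
s(\mathcal C)=s^*(\kappa)-\varepsilon_m\{K(\kappa)+o(1)\}
\]
uniformly, where $\varepsilon_m$ is $1/(2m)$, $\pi^2/(4m^2)$ or $c_{\rm U}/m^2$ according to the class $\mathcal C$. Any sequence of $\kappa$ that maximizes this expression up to $o(\varepsilon_m)$ has all its limit points among the maximizers of $s^*$. Since $K$ is continuous, the supremum is $\bar s-\varepsilon_m\{\bar K+o(1)\}$. The same argument applies to $G_m^{\rm F}$ and $G_m^{\rm U}$. \hfill$\square$

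\subsection{Proof of Proposition \ref{prop_conc}}
Here $C$ denotes absolute constants. The odd polynomial $W=2G-1$ satisfies
\[
|W(y)|\le M|y|,\qquad|W(y)-W'(0)y|\le M^3|y|^3\qquad(|y|\le1).
\]
For $G\in\mathcal P_m$, we may take $M=C(m+1)$. This follows from Bernstein's inequality for $W'$ and $W'''$ on $[-1/2,1/2]$, and from $|W|\le1$ elsewhere. For $G\in\mathcal E_m$, we may take $M=C\sqrt{m+1}$, because $g_m(0)\le C\sqrt{m+1}$ and $0\le1-(1-y^2)^m\le my^2$.

By \eqref{sB}, $B=2(r_0b-p)\cos2\phi+2r_0b\sin^2\phi$. Writing $E_0$ for expectation under the base, we have
\[
r_0b-p=E_0\{W(\sin\Theta)\sin\Theta\,(r_0-\cos\Theta)\}.
\]
The linear part of $W$ contributes nothing to this expectation, since $E_0(\sin^2\Theta)=a/\kappa$ and $E_0(\sin^2\Theta\cos\Theta)=ar_0/\kappa$. For $\kappa\ge1$, we have $|r_0-\cos\theta|\le C/\kappa+\theta^2/2$ and $E_0(\Theta^{2j})\le C\kappa^{-j}$ for $j\le3$. Thus, $|r_0b-p|\le CM^3\kappa^{-3}$.

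In addition, $b\le Ma/\kappa$ and $\sin\phi\le b/a\le M/\kappa$, so that $|B|\le CM^3\kappa^{-3}$. By Lemma \ref{lem_lim} and continuity, $V\ge V^*\ge1/(C\kappa)$. Hence, $|s|\le CM^3\kappa^{-3/2}$, which proves both inequalities.

For the converse, let $Y$ have the density $g_m$, $g_m^{\rm F}$ or $g_m^{\rm U}$. The assumptions and Lemma \ref{lem_mom} give $\kappa E(Y^2)\to0$. Chebyshev's inequality yields $G(z/\sqrt\kappa)\to1$ for every $z>0$, and Lemma \ref{lem_lim} applies. \hfill$\square$

\end{document}
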